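# Dimension-Free Rates of Riemannian Conjugate Gradient Learning for Gaussian Approximations with Bounded Misfit

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian conjugate gradient (RCG) learning is a fast way to fit fixed-form variational approximations, but its speed on non-convex free energies has lacked an explanation. We study Gaussian families that are affine in the mean and covariance. We assume that the misfit, the root mean square of $\log(q/p)$ under the approximation $q$, stays below $\sigma$ along the iteration. The log-posterior must have polynomial growth but need not be concave or smooth.

With periodic restarts and exact line searches, RCG reaches Riemannian gradient norm $\varepsilon$ in $\tilde O_\sigma(\varepsilon^{-1/2})$ iterations for the Fletcher–Reeves formula and $\tilde O_\sigma(\varepsilon^{-4/5})$ for the Polak–Ribière formula. The notation hides a constant and a power of $\log(1/\varepsilon)$ that depend on $\sigma$, but not on the model or its dimension. For $\sigma$ above an absolute constant, the Riemannian gradient method has worst case $\tilde\Theta_\sigma(\varepsilon^{-1})$, Euclidean conjugate gradients have no dimension-free bound, and monotone descent along straight lines needs $\Omega(\varepsilon^{-1/3})$ steps. If the misfit is bounded on the whole initial sublevel set, a method that also uses Hessians needs only $\tilde O_\sigma(1)$ evaluations.

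**Keywords:** variational inference, Riemannian conjugate gradient, non-convex optimisation, iteration complexity, quantitative Sard theorem

## 1. Introduction

Variational Bayesian (VB) learning turns inference into the minimisation of a free energy, which is usually high-dimensional and non-convex. Honkela et al. (2010) proposed minimising it by conjugate gradients in the Fisher geometry of the approximating family. In their experiments the combination was much faster than either ingredient alone, and they left the analysis of the two effects open. Their convergence theorem applies near a non-degenerate minimum, over blocks of as many steps as there are parameters.

General optimisation theory offers little here. On functions with any fixed number of Lipschitz derivatives, deterministic first-order methods need order $\varepsilon^{-5/3}$ evaluations in high dimension (Zhou, 2026), against $\varepsilon^{-2}$ for gradient descent. A substantially better guarantee must use something specific to free energies.

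In this paper we identify such a property. Suppose that a Gaussian approximation fits the posterior to within $\sigma$ nats in the root mean square sense. Then the Hessian of the free energy is comparable to the Fisher matrix in all but $O(\sigma^2)$ directions, whatever the model. We prove two consequences. First, a short run of RCG makes as much guaranteed progress as a cubic-regularised Newton step, up to logarithmic factors. Second, the free energies of all well-fitting $\varepsilon$-stationary approximations lie in polylogarithmically many intervals of length $\varepsilon$. Together with three examples, these facts give Table 1.

| Method | Upper bound | Worst-case lower bound |
|---|---|---|
| Euclidean gradient or conjugate gradient | none | unbounded as the dimension grows |
| Riemannian gradient | $\tilde O_\sigma(\varepsilon^{-1})$ | $\Omega(\varepsilon^{-1})$ |
| Restarted RCG, Polak–Ribière | $\tilde O_\sigma(\varepsilon^{-4/5})$ | $\Omega(\varepsilon^{-1/3})$ |
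| Restarted RCG, Fletcher–Reeves | $\tilde O_\sigma(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/3})$ |

*Table 1: Iterations with exact line search, for misfit at most $\sigma$. The lower bounds hold for $\sigma$ above an absolute constant.*

Thus the geometry removes the dimension, and conjugate directions reduce the remaining worst-case count to at most its square root, up to the hidden factors. These factors grow very quickly with $\sigma$. The results concern exponents and uniformity, and are not practical iteration estimates.

Section 2 gives the setting and earlier work, and Section 3 the main results. Sections 4, 5 and 6 are case studies that verify the assumption and prove the lower bounds. Section 7 discusses limitations. The longer proofs are in the appendices.

## 2. Background

Throughout, $c$ and $C$ are positive absolute constants, and $c_\sigma$ and $C_\sigma$ depend only on $\sigma\ge1$. Their values may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

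### 2.1 Gaussian Variational Bayes

Let $p$ be a posterior density on $\mathbb R^n$ with $|\log p|$ bounded by some polynomial. The polynomial enters none of our bounds. The approximations are $q_\xi=\mathcal N(\mu,\Sigma)$, where $\xi=(\mu,\Sigma)$ ranges over the points of an affine subspace with $\Sigma\succ0$. This covers full, diagonal and block-diagonal covariances, and also learning the mean under any fixed covariance.

Up to an additive constant, the free energy is
$$\mathcal F(\xi)=D_{\rm KL}(q_\xi\|p).$$
It is real analytic, and its sublevel sets are compact (Appendix C.1). The Fisher metric $G(\xi)$ is given by
$$\|\dot\xi\|_\xi^2=\dot\mu^T\Sigma^{-1}\dot\mu+\tfrac12\operatorname{tr}\big((\Sigma^{-1}\dot\Sigma)^2\big).$$
The *gradient norm* is $(\nabla\mathcal F^TG^{-1}\nabla\mathcal F)^{1/2}$, computed within the family. A point is *$\varepsilon$-stationary* if its gradient norm is at most $\varepsilon$. The *misfit* of $\xi$ is
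$$\Big(E_{q_\xi}\big\{\log^2(q_\xi/p)\big\}\Big)^{1/2}.$$
It is at least $\mathcal F(\xi)$. By compactness, it is bounded on each sublevel set of any given model.

### 2.2 Riemannian Conjugate Gradients

Put $g_j=\nabla\mathcal F(\xi_j)$, $\tilde g_j=G(\xi_j)^{-1}g_j$ and $\gamma_j=g_j^T\tilde g_j$. A *run* of RCG uses the directions
$$d_0=-\tilde g_0,\qquad d_j=-\tilde g_j+\beta_jd_{j-1}.$$
The line search is exact: $\xi_{j+1}$ is the first stationary point of $\mathcal F$ along the straight ray from $\xi_j$ in direction $d_j$. There is no parallel transport. We consider
$$\beta_j^{\rm FR}=\frac{\gamma_j}{\gamma_{j-1}},\qquad \beta_j^{\rm PR}=\frac{\gamma_j-g_j^T\tilde g_{j-1}}{\gamma_{j-1}}.$$
The first is the Riemannian form of the rule of Fletcher and Reeves (1964), used in VB by Hensman et al. (2012). The second is the Polak–Ribière rule as used by Honkela et al. (2010).

A run ends after $m$ steps, and the next starts from its last point. With the PR rule we also allow the restart test of Honkela et al. (2010), which ends the run when
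$$|g_j^T\tilde g_{j-1}|\ge0.2\,\gamma_j.\tag{1}$$
The Riemannian gradient (RG) method is the case $m=1$.

### 2.3 Earlier Convergence Results

Cohen (1972) proved local multistep quadratic convergence of restarted conjugate gradients. In the worst case over smooth strongly convex functions, the classical rules can be no better than steepest descent (Das Gupta et al., 2023). Karimi and Vavasis (2021) obtain acceleration on convex functions with a hybrid method. Xiong et al. (2026) point out the lack of a corresponding non-convex theory.

For general non-convex functions, accelerated gradients reach the exponents $7/4$ and $5/3$ under Lipschitz second and third derivatives (Carmon et al., 2017), and both are sharp (Zhou, 2026). Cubic regularisation uses Hessians to reach $3/2$ (Nesterov and Polyak, 2006). No fixed derivative order brings the dimension-free exponent below $1$ (Carmon et al., 2020). Łojasiewicz inequalities give better rates for a single analytic function, with constants depending on that function (Kurdyka, 1998).

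Guarantees for natural gradient VB include those of Wu and Gardner (2024), Kumar et al. (2025) and Sun et al. (2025), which use conjugacy, convexity or smoothness of the model. Park et al. (2026) study acceleration in Gaussian VB. The closeness of the Hessian to the Fisher matrix for accurate approximations has been noted before (e.g., Godichon-Baggioni et al., 2023). Fast convergence of *linear* conjugate gradients on compact perturbations of the identity is classical (Winther, 1980).

## 3. Convergence of RCG Learning Without Convexity

For the free energy we use the abbreviations
$$k=\lfloor24\sigma^2\rfloor,\qquad \ell=\log(3/\varepsilon).$$

**Theorem 1** *For $\sigma\ge1$ and $0<\varepsilon\le1/2$ there is a restart period $m\le C_\sigma\ell^{2k+1}$, depending only on $\sigma$ and $\varepsilon$, with the following property. Take any dimension, posterior and family as in Section 2.1, with the line search of Section 2.2. If all iterates have misfit at most $\sigma$, an $\varepsilon$-stationary iterate is reached within*

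*(a) $C_\sigma\,\varepsilon^{-1/2}\ell^{C\sigma^2}$ iterations of RCG with the FR rule;*

*(b) $C_\sigma\,\varepsilon^{-4/5}\ell^{C\sigma^2}$ iterations of RCG with the PR rule, with or without the test (1);*

*(c) $C_\sigma\,\varepsilon^{-1}\ell^{k}$ iterations of RG.*

### 3.1 Progress Within One Run

The first ingredient applies to any objective and metric.

**Theorem 2** *Let $\mathcal F$ be a $C^3$ function and $G$ a metric. Consider a run from $x_0=0$, in affine coordinates with $G(0)=I$. Let $L\ge8$, let $k\ge0$ be an integer, and assume that*

- *the ball $|x|\le1/L$ lies in the domain, and on it the first three derivatives of $\mathcal F$ have norm at most $L$ and $\|G(x)-I\|\le L|x|$;*
- *all but at most $k$ eigenvalues of $\nabla^2\mathcal F(0)$ lie in $[1/2,3/2]$.*

*Let $0<\varepsilon\le\eta\le1$ and*
$$m\ge\big(2+9\log(4Lm^2/\varepsilon)\big)^{2k+1}.\tag{2}$$
*If the gradient norm is at least $\eta$ at every iterate of the run, including the last, then the run lowers $\mathcal F$ by at least $\eta^{1+\alpha}/(Lm)^C$. Here $\alpha=1/2$ for FR and $\alpha=4/5$ for PR.*

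The proof is in Appendix A. The exceptional eigenvalues may be zero or negative. In a fixed dimension the spectral assumption is automatic, so the classical FR method gains $\eta^{3/2}$ per run up to logarithms, as cubic regularisation does per step.

### 3.2 The Shape of the Free Energy

Bounded misfit implies the assumptions of Theorem 2, as shown in Appendix B.

**Lemma 3** *Let $\xi_0$ have misfit at most $\sigma$, and use affine coordinates centred at $\xi_0$ with $G(0)=I$. The following hold with $L=C\sigma\ge8$.*

*(i) $\mathcal F$ extends holomorphically to the complex ball $|x|<1/4$. On $|x|\le1/8$, the extension and its first three derivatives are bounded by $L$.*

*(ii) $\|G(x)-I\|\le L|x|$ for real $|x|\le1/8$.*

*(iii) $\|\nabla^2\mathcal F(0)-I\|_{\rm HS}^2\le6\sigma^2$. In particular, at most $k$ eigenvalues of $\nabla^2\mathcal F(0)$ lie outside $[1/2,3/2]$.*

Theorem 2 and Lemma 3 already give $\tilde O_\sigma(\varepsilon^{-3/2})$ iterations for FR. We gain another factor of $\varepsilon$ by showing that slow progress is possible only on a small set of levels. Let $\mathcal C_\varepsilon$ be the set of $\varepsilon$-stationary points with misfit at most $\sigma$.

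**Theorem 4** *For every dimension, posterior and family as in Section 2.1, and every $0<\varepsilon\le1$, the set $\mathcal F(\mathcal C_\varepsilon)$ can be covered by $C_\sigma\ell^k$ intervals of length $\varepsilon$.*

This is a quantitative Sard theorem in the sense of Yomdin (1983), with the misfit in place of the dimension. It is proved in Appendix C.

### 3.3 Counting the Iterations

**Proof of Theorem 1** Take $L$ from Lemma 3 and the least $m$ satisfying (2). Then $m\le C_\sigma\ell^{2k+1}$. Consider the completed runs that contain no $\varepsilon$-stationary iterate. In each, mark an iterate of smallest gradient norm.

Since $0\le\mathcal F\le\sigma$ at the iterates, Theorem 2 allows at most $\sigma(Lm)^C$ runs whose marked gradient norm exceeds $1/2$. Sort the other runs into classes with marked gradient norm in $(\eta,2\eta]$, where $\eta=2^s\varepsilon\le1/2$ and $s=0,1,\dots$

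Every run in one class lowers $\mathcal F$ by at least $\Delta_\eta=\eta^{1+\alpha}/(Lm)^C$. Among any three runs of the class, the marked values of the first and third therefore differ by at least $\Delta_\eta$. An interval of length $2\eta$ thus contains at most $2+4\eta/\Delta_\eta$ marks. All marked values lie in $\mathcal F(\mathcal C_{2\eta})$, so Theorem 4 bounds the size of the class by
$$C_\sigma\ell^k(Lm)^C\eta^{-\alpha}.$$
Summing over $s$, adding the final run and multiplying by $m$ proves (a) and (b).

For RG with gradient norm at least $\eta\le1$, Lemma 3 bounds the slope at distance $t\le\eta/L$ along the search ray by $-\eta+Lt$. The step therefore gains at least $\eta^2/(2L)$. The same count gives (c). ∎

### 3.4 Beyond Line Searches

Section 5 shows that monotone line searches must cost a power of $1/\varepsilon$. The problem itself does not, as we prove in Appendix D.

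**Theorem 5** *In the setting of Section 2.1, let $0<\varepsilon\le1/2$ and suppose the misfit is at most $\sigma$ on the initial sublevel set. A deterministic algorithm, given $\sigma$ and $\varepsilon$, finds an $\varepsilon$-stationary point with at most $C_\sigma\ell^{2k+2}$ evaluations of $\mathcal F$, $\nabla\mathcal F$ and $\nabla^2\mathcal F$.*

## 4. Case Study: Lipschitz Log-Likelihoods

The misfit assumption can be checked in advance for a large class of non-convex models. The likelihood below may depend on all $n$ coordinates.

**Proposition 6** *Let the prior be $q_0=\mathcal N(0,I)$ and the log-likelihood $f$ be $B$-Lipschitz. If the family contains $q_0$, the misfit is at most $C(1+B^2)$ on the sublevel set of $q_0$.*

**Proof** Gaussian concentration gives $E_{q_0}e^{t(f-E_{q_0}f)}\le e^{t^2B^2/2}$. Hence $\mathcal F(q_0)\le B^2/2$. By the variational formula for the KL divergence, it also gives $E_qf-E_{q_0}f\le B\sqrt{2K}$, where $K=D_{\rm KL}(q\|q_0)$.

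On the sublevel set $K\le E_qf-E_{q_0}f$, so $K\le2B^2$. The formula for $K$ then bounds $|\mu|^2$, $\|\Sigma\|$ and $\|\Sigma-I\|_{\rm HS}$ by $C(1+B^2)$. Finally,
$$\operatorname{Var}_q\log(q/q_0)=\mu^T\Sigma\mu+\tfrac12\|\Sigma-I\|_{\rm HS}^2,\tag{3}$$
and $\operatorname{Var}_qf\le B^2\|\Sigma\|$ by the Poincaré inequality. This bounds both the mean and the variance of $\log(q/p)$. ∎

For such models, started at the prior, the bounds of Theorems 1 and 5 depend only on $B$ and $\varepsilon$.

## 5. Case Study: A Ring-Shaped Posterior

Weak identifiability produces curved valleys. Take $n=2$, $q=\mathcal N(\mu,I)$, $a=4\varepsilon$ and
$$p(\theta)\propto\exp\big(-\tfrac14|\theta|^4+\tfrac52|\theta|^2-a\theta_1\big).$$
With $s=|\mu|^2-1$, we have
$$\mathcal F=\tfrac14s^2+a\mu_1+\text{const},\qquad \nabla\mathcal F=s\mu+ae_1.$$
Start from $\mu=(1,1)/\sqrt2$. For small $\varepsilon$, the sublevel set lies in $\{|\mu|\le2,\ s^2\le12a\}$, and the misfit there is bounded by an absolute constant.

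**Proposition 7** *For all sufficiently small $\varepsilon$, RG needs at least $c/\varepsilon$ steps to reach an $\varepsilon$-stationary point from this start. Any polygonal path to such a point along which $\mathcal F$ is non-increasing has at least $c\varepsilon^{-1/3}$ segments.*

**Proof** In the sector of polar angles $[\pi/6,\pi/3]$, the tangential gradient has magnitude at least $a/2>\varepsilon$. The path must leave this sector, whose complement is at distance more than $1/4$ from the start.

Successive RG gradients are orthogonal and the first is $ae_1$, so all steps are parallel to the axes. One partial derivative vanishes at each iterate. Both coordinates exceed $0.4$ at iterates in the sector, so $|s|\le Ca$ there. Two consecutive iterates in the sector differ in one coordinate, and hence by at most $Ca$. The step that leaves the sector lies in the annulus $s^2\le12a$, so its length is $O(a^{1/4})$. At least $c/a$ steps are therefore needed.

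Now take a monotone path with segment lengths $h_1,\dots,h_J$ and total length $\Lambda>1/4$. The quantity $s^2/4$ starts at zero, is non-negative, and increases at rate at most $a$. Its total variation is thus at most $2a\Lambda$. On segment $i$, $s^2$ is a monic quartic in arc length, so it varies by at least $ch_i^4$. Hence
$$\Lambda^4/J^3\le\sum_ih_i^4\le Ca\Lambda,$$
which gives $J\ge ca^{-1/3}$. ∎

## 6. Case Study: An Ill-Conditioned Gaussian Posterior

Call a method *Euclidean* if each iterate lies in the initial point plus the span of the earlier ordinary gradients. This includes gradient descent, conjugate gradients and L-BFGS with a scalar initial matrix. The standard Krylov argument shows that bounded misfit does not help these methods.

**Proposition 8** *For every $J$ there is a problem with misfit at most $2$ on the initial sublevel set on which every Euclidean method has gradient norm at least $1/2$ during its first $J$ steps.*

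**Proof** Let $p=\mathcal N(0,A^{-1})$ and $q=\mathcal N(\mu,A^{-1})$, with $A=\operatorname{diag}(\lambda,1,2,\dots,J+1)$. The squared gradient norm is $t=\mu^TA\mu$, and the squared misfit is $t+t^2/4$. Choose $\mu_0$ so that its first coordinate contributes $1/2$ to $t$ and each other coordinate contributes $1/(2J+2)$.

Each iterate is $\pi(A)\mu_0$ for a polynomial with $\pi(0)=1$ and degree at most $J$. If $t<1/4$, then $|\pi(i)|\le\sqrt{J+1}$ for $i=1,\dots,J+1$. This bounds the coefficients of $\pi$ in terms of $J$. For small enough $\lambda>0$ it follows that $\pi(\lambda)\ge0.9$, so $t\ge0.4$, a contradiction. ∎

## 7. Discussion

The two ingredients of RCG play different roles. In the Fisher metric, the Hessian has a bulk near one and few outliers. The outliers may be arbitrarily small, which holds RG to the rate $1/\varepsilon$, whereas conjugate directions resolve them in polylogarithmically many steps. Neither geodesics nor parallel transport is needed.

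The results have several limitations. We have not tracked $C_\sigma$, and the proof makes it very large. In latent variable models, $\sigma$ will usually grow with the amount of data. The guarantees concern stationary points and assume exact evaluations and line searches. Theorem 1 does not cover interleaved VB EM or fixed-point updates, or learning a general sparse precision matrix. We have also not determined the exact exponent of RCG. It lies in $[1/3,1/2]$ for FR and in $[1/3,4/5]$ for PR, so the bounds do not show that PR is slower.

## Appendix A. Analysis of One Run

We treat a nonlinear run as a perturbed Lanczos process. The commutator identity (9) is due to Paige (1980), and the idea of locating the spectrum of the resulting tridiagonal matrix follows him and Greenbaum (1989). Our perturbations are small only in a weighted sense, and we handle them with a trace formula.

### A.1 A Perturbed Recurrence

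**Lemma 9** *Let $H,H_0,\dots,H_{m-1}$ be symmetric with norm at most $L$, and let all but at most $k$ eigenvalues of $H$ lie in $[1/2,3/2]$. Let $g_0,\dots,g_m$ be non-zero and $u_{-1}=0$. Suppose that for $0\le j<m$,*
$$g_{j+1}-g_j=D_jH_ju_j,\qquad g_j^Tu_j=-1,\qquad g_{j+1}^Tu_j=0,\tag{4}$$
$$u_j=u_{j-1}-g_j/|g_j|^2+r_j,\tag{5}$$
*with $D_j>0$, $|u_j|\le U$, $\|H_j-H\|\le\delta$ and $L|r_j|\le\delta U$. Put $D=\sum_jD_j$ and $\rho=\delta DU^2$. There is an absolute constant $C$ such that, if*
$$\rho\le(2m)^{-C},\qquad\chi\ge\max(3,2LmDU^2),\qquad m\ge(2+9\log\chi)^{2k+1},$$
*then $\min_{j<m}|g_j|\le\sqrt m\,|g_0|/\chi$.*

**Proof** In this proof $\lesssim$ and $O(\cdot)$ hide an absolute power of $2m$. Terms with index $-1$ are omitted.

*Step 1: the tridiagonal matrix.* Define $T$, with indices $0,\dots,m-1$, by
$$y^TTy=\sum_{j<m}\frac{(|g_j|y_j-|g_{j+1}|y_{j+1})^2}{D_j},\qquad y_m=0.$$
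Its diagonal entries are $|g_j|^2(1/D_j+1/D_{j-1})$. Its off-diagonal entries are $\tau_j=-|g_j||g_{j+1}|/D_j$, and we define $\tau_{m-1}$ by the same formula.

Telescoping and Cauchy–Schwarz give $|g_j|^2y_j^2\le D\,y^TTy$. Also $|g_j|\ge1/U$ for $j<m$, by (4). Every leading $t\times t$ block $T_t$ therefore satisfies
$$e_j^TT_t^{-1}e_j\le D/|g_j|^2,\qquad T_t\succeq I/(mDU^2).\tag{6}$$

Put $v_j=g_j/|g_j|$. Applying $|g_j|H$ to (5) and using (4) gives
$$Hv_j=\tau_{j-1}v_{j-1}+T_{jj}v_j+\tau_jv_{j+1}+f_j,\qquad|f_j|\le3\delta U|g_j|.\tag{7}$$

Let $\kappa_j=\tau_jv_j^Tv_{j+1}=-g_j^Tg_{j+1}/D_j$. Take scalar products of (5) with $H_ju_j$ and with $H_{j-1}u_{j-1}$. Since $u_j^TH_ju_j=1/D_j$, we obtain
$$\begin{aligned}u_{j-1}^TH_ju_j&=-\kappa_j/|g_j|^2-u_j^TH_jr_j,\\ u_{j-1}^TH_{j-1}u_j&=-\kappa_{j-1}/|g_j|^2+u_{j-1}^TH_{j-1}r_j.\end{aligned}$$
Subtraction yields
$$|\kappa_j-\kappa_{j-1}|\le4\delta U^2|g_j|^2.\tag{8}$$

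For $1\le t\le m$, let $V_t=[v_0,\dots,v_{t-1}]$, let $Y_t$ be the strictly upper triangular part of $V_t^TV_t$, and let $w_t=V_t^Tv_t$. Comparing $v_i^THv_j$ with $v_j^THv_i$ in (7) gives
$$T_tY_t-Y_tT_t=\tau_{t-1}w_te_{t-1}^T+Z_t.\tag{9}$$
Here $Z_t$ is upper triangular, with diagonal entries $\kappa_{j-1}-\kappa_j$ and entries $v_i^Tf_j-v_j^Tf_i$ for $i<j$.

*Step 2: resolvent estimates.* Put $R(z)=(H-z)^{-1}$ and $a(z)=v_m^TR(z)v_m$. We claim that every eigenvalue $\lambda$ of $T$ is within $\lambda/2$ of an eigenvalue of $H$ or a zero of $a$. Suppose that the disc $|z-\lambda|<\lambda/2$ contains neither.

The matrices $T_t$ have at most $m^2$ eigenvalues in total. We can therefore choose a circle about $\lambda$, of radius between $\lambda/8$ and $\lambda/4$, on which
$$|\lambda'-z|\ge(\lambda'+\lambda)/(96m^2)$$
for all these eigenvalues $\lambda'$. On this circle $\|R\|\le4/\lambda$, and $X_t=(T_t-z)^{-1}$ satisfies
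$$\|X_t\|\lesssim1/\lambda,\qquad\|X_tT_t^{1/2}\|\lesssim\lambda^{-1/2},\qquad\|T_t^{1/2}X_tT_t^{1/2}\|\lesssim1.$$

By (6)–(8),
$$|X_te_j|\,|f_j|\lesssim\delta U\sqrt{D/\lambda}\lesssim\rho,\qquad|e_j^TX_te_j|\,|\kappa_j-\kappa_{j-1}|\lesssim\rho.$$
The same bounds hold for $X_t^2$ with an extra factor $1/\lambda$. Multiply (9) by $X_t^s$ and take traces. The commutator contributes zero, so
$$|\tau_{t-1}e_{t-1}^TX_t^sw_t|=|\operatorname{tr}(X_t^sZ_t)|\lesssim\rho\lambda^{1-s},\qquad s=1,2.\tag{10}$$

*Step 3: the trace formula.* Abbreviate $X=X_m$, $V=V_m$, $v=v_m$, $\tau=\tau_{m-1}$ and $e=e_{m-1}$. Let $\Psi=[f_0,\dots,f_{m-1}]$, so that $\|\Psi X\|\lesssim\rho$.

The entries of column $t$ of $X$ above the diagonal form the vector $-\tau_{t-1}(e_t^TXe_t)X_te_{t-1}$. Thus (10) gives $\operatorname{tr}(Y_mX)=O(\rho/\lambda)$, and
$$\operatorname{tr}(V^TVX)=\operatorname{tr}X+O(\rho/\lambda).\tag{11}$$

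In matrix form, (7) implies
$$VX=RV+\tau Rv\,e^TX+R\Psi X.\tag{12}$$
Taking norms shows that the rank-one term satisfies $|\tau|\,|Rv|\,|Xe|\lesssim1/\lambda$. Multiply (12) by $v^T$ on the left and $\tau Xe$ on the right. By this bound and (10) with $s=2$,
$$\tau v^TRVXe=-\tau^2a(z)\,e^TX^2e+O(\rho/\lambda).$$
Now multiply (12) by $V^T$, take the trace and use (11). The result is
$$\operatorname{tr}X=\operatorname{tr}(V^TRV)-\tau^2a(z)\,e^TX^2e+O(\rho/\lambda).\tag{13}$$

The imaginary parts of $a(z)$ and $z$ have the same sign, and $a$ has constant sign on the real diameter of the disc. Hence $\log(a(z)/a(\lambda))$ is holomorphic in the disc, with imaginary part in $(-\pi,\pi)$. The Borel–Carathéodory inequality gives $|a(z)|\ge c|a(\lambda)|$ on our circle.

Divide (13) by $a(z)$ and integrate around the circle. The first term on the right is holomorphic inside it. The second becomes the derivative of $-\tau^2e^TXe$. Both integrate to zero, leaving
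$$\Big|\sum_{\lambda'}\frac1{a(\lambda')}\Big|\lesssim\frac\rho{|a(\lambda)|},$$
where the sum is over the enclosed eigenvalues of $T$. All terms have the same sign, and one is $1/a(\lambda)$. This is impossible when $\rho\le(2m)^{-C}$ with $C$ large, which proves the claim.

*Step 4: a residual polynomial.* The zeros of $a$ are real and interlace its poles, so at most $k$ of them lie outside $[1/2,3/2]$. By the claim, the spectrum of $T$ splits into at most $2k+1$ groups, each contained in $[\lambda_i/9,\lambda_i]$, where $\lambda_i\le2L$ is its largest element. Order the $\lambda_i$ increasingly and set
$$P(z)=\prod_i(1-z/\lambda_i)^{n_i},\qquad n_i=\lceil9\log\chi\rceil\Big(1+\sum_{l<i}n_l\Big).$$
On group $i$, $|1-z/\lambda_l|$ is at most $1$ for $l>i$ and at most $e^{-1/9}$ for $l=i$. By (6), it is at most $\chi$ for $l<i$. Hence $\|P(T)\|\le1/\chi$. Moreover $1+\deg P\le(2+9\log\chi)^{2k+1}\le m$.

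The vector $y=(1/|g_j|)_{j<m}$ has $Ty$ parallel to $e_{m-1}$. Since $T$ is tridiagonal, $y^TT^ie_0=0$ for $1\le i<m$. Therefore
$$\frac1{|g_0|}=y^TP(T)e_0\le\frac{|y|}\chi\le\frac{\sqrt m}{\chi\min_{j<m}|g_j|}.\qquad∎$$

### A.2 Proof of Theorem 2

Put $U=2m/\eta$ and $h=\eta^\alpha/(Lm)^{C_0}$, where $C_0$ is a large absolute constant. Here $\lesssim$ hides a power of $Lm$ independent of $C_0$. We suppose that the run lowers $\mathcal F$ by less than $h/(4U)$ and derive a contradiction.

Write $u_j=d_j/\gamma_j$ and $x_{j+1}-x_j=D_ju_j$, and let $H_j$ be the mean Hessian over step $j$. Then (4) holds, and
$$u_j=b_ju_{j-1}-\tilde g_j/\gamma_j.\tag{14}$$
For FR, $b_j=1$. For PR, $b_0=1$ and $b_j=1-g_j^T\tilde g_{j-1}/\gamma_j$.

We show by induction on $j<m$ that
$$|b_j-1|\le\frac1{6m},\quad|u_j|\le U,\quad|x_{j+1}-x_j|<h,\quad D_j\le4\big(\mathcal F(x_j)-\mathcal F(x_{j+1})\big).\tag{15}$$
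Assume this for the earlier indices. Then $x_0,\dots,x_j$ lie in the ball of radius $mh$, where $\|G-I\|\le1/20$. Also $\sum_{i<j}D_i\le h/U$.

*The coefficient.* Only PR needs an argument, and $b_1=1$ by the exact line search. For $j\ge2$ put $i=j-1$. Scalar products of (14) at index $i$ with $g_{i+1}$ and with $g_i-g_{i-1}$ give
$$\begin{aligned}g_{i+1}^T\tilde g_i&=\gamma_ib_iD_i\,u_{i-1}^TH_iu_i,\\ \gamma_iD_{i-1}\,u_{i-1}^TH_{i-1}u_i&=g_i^T\big(G(x_i)^{-1}-G(x_{i-1})^{-1}\big)g_{i-1}.\end{aligned}$$
Since $|g_i^T\tilde g_{i-1}|\le\gamma_i/6$, we have $|g_i|+|g_{i-1}|\le C|g_i-g_{i-1}|\lesssim D_{i-1}U$. With $\omega=\max(1,hU)$, the second identity gives
$$\gamma_i|u_{i-1}^TH_iu_i|\lesssim h\gamma_iU^2+h|g_i||g_{i-1}|/D_{i-1}\lesssim h\omega^2.$$
The first identity and $\gamma_j\ge\eta^2$ now give $|b_j-1|\lesssim h\omega^3$. For $\alpha=4/5$,
$$h\omega^4=\max(h,h^5U^4)\lesssim(Lm)^{-C_0}.\tag{16}$$
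This proves the first bound in (15). In particular, the test (1) does not fire.

*The direction.* Unrolling (14) gives $|u_j|\le e^{1/6}\sqrt2\,m/\eta\le U$.

*The step.* Let $\phi$ be $\mathcal F$ along the search ray, parametrised by Euclidean length. Put $t=\min(h,|x_{j+1}-x_j|)$. We have $\phi'(0)=-1/|u_j|$, $\phi'(t)\le0$ and $Lh^2\le1/U$. The trapezoidal rule gives
$$\phi(t)-\phi(0)\le-\frac t{2|u_j|}+\frac{Lt^3}{12}\le-\frac t{4|u_j|}.$$
If $t=h$, the run gains at least $h/(4U)$, contrary to our supposition. So $t=D_j|u_j|<h$, which completes the induction.

The run therefore has $m$ steps, and $DU^2\le hU$. Comparing (14) with (5) gives
$$|r_j|\le C\|G(x_j)-I\|/|g_j|+|b_j-1|U.$$
We may thus take $\delta\lesssim h$ for FR and $\delta\lesssim h\omega^3$ for PR. Correspondingly, $\rho\lesssim h^2U$ or $\rho\lesssim h\omega^4$. By the choice of $h$ and (16), $\rho$ is small enough for Lemma 9.

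Apply that lemma with $\chi=4Lm^2/\varepsilon$. Since $|g_0|\le L$, some $|g_j|$ is at most $\varepsilon/4$. This contradicts $\gamma_j\ge\eta^2$. ∎

## Appendix B. Derivatives of the Free Energy

An affine change of $\theta$ acts affinely on $(\mu,\Sigma)$ and preserves the metric, the misfit and the algorithms. We may therefore take the base point to be $q_0=\mathcal N(0,I)$. Write
$$x=(\mu,S),\qquad q_x=\mathcal N(\mu,I+\sqrt2S),\qquad|x|^2=|\mu|^2+\|S\|_{\rm HS}^2.$$
Then $G(0)=I$, and the family is the part of a linear subspace where the covariance is positive definite. It suffices to prove the bounds on the full space.

For $f$ of polynomial growth, put $\Phi_f(x)=E_{q_x}f$ and $\psi(\mu)=\Phi_f(\mu,0)$. Parseval's identity for Hermite polynomials states that
$$\sum_{i\ge0}\|\nabla^i\psi(0)\|_{\rm HS}^2/i!=E_{q_0}f^2.$$
By the heat equation, differentiating in a direction $S$ is the same as applying $\operatorname{tr}(S\nabla_\mu^2)/\sqrt2$. Grouping the entries of $\nabla^j\Phi_f(0)$ by their number $b$ of covariance indices gives
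$$\|\nabla^j\Phi_f(0)\|_{\rm HS}^2=\sum_{b=0}^j\binom jb2^{-b}\|\nabla^{j+b}\psi(0)\|_{\rm HS}^2\le(3^jj!)^2\,E_{q_0}f^2.\tag{17}$$
The inequality uses $(2j)!\le4^j(j!)^2$. The Taylor series of the real analytic function $\Phi_f$ therefore extends it to the complex ball $|x|<1/4$, with bound $4(E_{q_0}f^2)^{1/2}$. For $j=2$, Parseval's identity bounds the sum in (17) by $6E_{q_0}f^2$.

**Proof of Lemma 3** With $f=\log(p/q_0)$ we have $E_{q_0}f^2\le\sigma^2$ and
$$\mathcal F=K-\Phi_f,\qquad K(x)=D_{\rm KL}(q_x\|q_0).\tag{18}$$
Near the origin,
$$K(x)=\frac{|x|^2}2+\sum_{j\ge3}\frac{(-\sqrt2)^j\operatorname{tr}S^j}{2j},$$
which is bounded by $C$ on the complex ball. Cauchy's estimates give (i), and the formula for the metric gives (ii). Finally, $\nabla^2\mathcal F(0)-I=-\nabla^2\Phi_f(0)$ gives (iii). ∎

## Appendix C. Near-Critical Values

We cover the near-critical points by boundedly many small sets and reduce the problem on each to dimension at most $k$, as in Smale (1965). We then approximate by polynomials of logarithmic degree, following Yomdin (1983) and Donaldson (1996).

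### C.1 A Dimension-Free Covering

**Lemma 10** *For every $r>0$ there are $\varepsilon_0>0$ and $N$, depending only on $\sigma$ and $r$, such that $\mathcal C_{\varepsilon_0}$ is a union of $N$ sets, within each of which $\|\xi-\xi'\|_\xi\le r$.*

**Proof** *Step 1: bounded regions.* If $D_{\rm KL}(q\|p)\le\sigma$, Jensen's inequality gives $\int\sqrt{pq}\ge e^{-\sigma/2}$. Suppose $J$ such densities have pairwise overlaps $\int\sqrt{q_iq_j}\le e^{-\sigma}/2$. Then
$$J^2e^{-\sigma}\le\int\Big(\sum_i\sqrt{q_i}\Big)^2\le J+J^2e^{-\sigma}/2,$$
so $J\le2e^\sigma$. Take a maximal such collection in the family. It suffices to treat the points whose overlap with one member $q_0$ exceeds $e^{-\sigma}/2$.

Use the coordinates of Appendix B at $q_0$. If $\Sigma$ has eigenvalues $\lambda_i$, then
$$-\log\int\sqrt{q_xq_0}=\tfrac14\mu^T(I+\Sigma)^{-1}\mu+\tfrac12\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.$$
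The points in question therefore lie in the convex set
$$\Theta=\{x:|x|\le C_\sigma,\ \Sigma\succeq I/C_\sigma\}.$$
This step uses only $\mathcal F\le\sigma$, so it also proves that sublevel sets are compact. On $\Theta$, all Fisher norms are within a factor $C_\sigma$ of $|\cdot|$, and $\nabla^2K\succeq c_\sigma I$.

*Step 2: truncation.* Let $f=\log(p/q_0)$ and $f_A=f\,\mathbf 1\{|f|\le A\}$. If $x\in\Theta$ has misfit at most $\sigma$, then $E_{q_x}f^2\le C_\sigma$, by (3) and $K(x)\le C_\sigma$.

A derivative of $\Phi_f$ in a unit direction has the form $E_{q_x}\{fs\}$. The score $s$ is a quadratic polynomial of a Gaussian vector, so $\|s\|_4\le3\|s\|_2\le C_\sigma$. By the inequalities of Hölder and Markov,
$$|\nabla\Phi_f(x)-\nabla\Phi_{f_A}(x)|\le C_\sigma\,q_x(|f|>A)^{1/4}\le C_\sigma A^{-1/2}.\tag{19}$$

*Step 3: the range of the gradient.* Fix $\tau>0$. For $x\in\Theta$ and a unit vector $v$, consider $t\mapsto v^T\nabla\Phi_{f_A}(tx)$. Apply Appendix B to the bounded function $f_A$ at each base point $tx$. It shows that this function of $t$ is holomorphic and bounded by $C_\sigma A$ on a connected neighbourhood of $[0,1]$ that depends only on $\sigma$.

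There are $j_0$ and $\zeta>0$, depending only on $\sigma,A,\tau$, with the following property. If the derivatives of such a function at $0$ of orders $0,\dots,j_0$ have modulus at most $\zeta$, then its value at $1$ has modulus at most $\tau$. Otherwise Montel's theorem would give a non-zero holomorphic function with all derivatives zero at $0$.

The derivative of order $j$ is $\nabla^{j+1}\Phi_{f_A}(0)[v,x,\dots,x]$. By (17), the linear map $v\mapsto\nabla^{j+1}\Phi_{f_A}(0)[v,\cdot]$ has Hilbert–Schmidt norm at most $3^{j+1}(j+1)!A$. Only boundedly many of its singular values exceed any given threshold. Hence there is a subspace, of dimension bounded in terms of $\sigma,A,\tau$, such that
$$|v^T\nabla\Phi_{f_A}(x)|\le\tau$$
for all $x\in\Theta$ and all unit $v$ orthogonal to it. The bounded set $\nabla\Phi_{f_A}(\Theta)$ thus splits into boundedly many pieces of diameter at most $3\tau$.

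*Step 4: from gradients to points.* Suppose $x,x'\in\mathcal C_{\varepsilon_0}\cap\Theta$ map to the same piece. Their difference is tangent to the family. By (18) and (19),
$$c_\sigma|x-x'|^2\le(\nabla K(x)-\nabla K(x'))^T(x-x')\le C_\sigma(\varepsilon_0+A^{-1/2}+\tau)\,|x-x'|.$$
Choose $A$ large and $\varepsilon_0,\tau$ small. ∎

### C.2 Polynomials

The next lemma is a form of Yomdin's theorem. We include a proof to make the dependence on the degree explicit. It uses an auxiliary curve in the manner of D'Acunto and Kurdyka (2006).

**Lemma 11** *If $P$ is a polynomial on $\mathbb R^k$ of degree at most $N\ge2$, then $\{P(w):|w|\le1,\ |\nabla P(w)|\le\varepsilon\}$ can be covered by $(8k+1)(2N)^k$ intervals of length $\varepsilon$.*

**Proof** Put $Q_0=|\nabla P|^2/\varepsilon^2+|w|^2$. By Sard's theorem, choose $a$ with $|a|\le0.1$ that is a regular value of both $\nabla Q_0$ and $(w,\lambda)\mapsto\nabla Q_0+\lambda\nabla P$. Let $Q=Q_0-a^Tw$ and $\Omega=\{Q<3\}$. This set contains the points in question, and on it $|w|\le2$ and $|\nabla P|\le2\varepsilon$.

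Each component of $\Omega$ contains a non-degenerate critical point of $Q$. By Bézout's theorem, $P(\Omega)$ is a union of at most $(2N)^k$ intervals.

The equations $\nabla Q+\lambda\nabla P=0$ define a smooth curve in $\mathbb R^{k+1}$. For each regular value $t\in P(\Omega)$ of $P$, a minimiser of $Q$ on $\{P=t\}$ lies in $\Omega$ and on the projection of this curve. Almost every hyperplane $w_i=s$ meets the curve transversally, hence in at most $(2N)^k$ points. The projection therefore has length at most $4k(2N)^k$ inside $\Omega$. Thus $P(\Omega)$ has measure at most $8k(2N)^k\varepsilon$, and the covering follows. ∎

### C.3 Local Reduction and Proof of Theorem 4

Let $r=1/(16L)$. Take a base point with misfit at most $\sigma$ and gradient norm at most $r/2$, and use the coordinates of Lemma 3. Write
$$\nabla\mathcal F(x)=g+Hx+\mathcal R(x),\qquad\|\nabla\mathcal R(x)\|\le L|x|,\quad|\mathcal R(x)|\le L|x|^2/2.$$
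Let $W$ be spanned by the eigenvectors of $H$ with eigenvalues outside $[1/2,3/2]$, so that $\dim W\le k$. Let $\Pi$ project onto $W^\perp$.

For $w$ in the complexification of $W$ with $|w|\le2r$, the map
$$y\mapsto-(H|_{W^\perp})^{-1}\Pi\big(g+\mathcal R(w+y)\big)\tag{20}$$
sends the ball $|y|\le2r$ of the complexified $W^\perp$ into itself and contracts by $1/2$. Its fixed point $y(w)$ is holomorphic, is real for real $w$, and satisfies $\Pi\nabla\mathcal F(w+y(w))=0$. The reduced function
$$\varphi(w)=\mathcal F(w+y(w))$$
is holomorphic and bounded by $L$. For real $w$, its gradient is $\nabla\mathcal F(w+y(w))$.

**Proof of Theorem 4** Apply Lemma 10 with this $r$. If $\varepsilon>\min(\varepsilon_0,r/2)$, simply cover $[0,\sigma]$. Otherwise, in each of the sets that meets $\mathcal C_\varepsilon$, choose a base point in $\mathcal C_\varepsilon$.

Any point $x=w+y$ of $\mathcal C_\varepsilon$ in that set has $|x|\le r$ and $|\nabla\mathcal F(x)|\le2\varepsilon$. The map (20) moves $y$ by at most $4\varepsilon$, so $|y-y(w)|\le8\varepsilon$. Consequently
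$$|\mathcal F(x)-\varphi(w)|+|\nabla\varphi(w)|\le C_\sigma\varepsilon.$$
By Cauchy's estimates, a Taylor polynomial of degree at most $C_\sigma\ell$ approximates $\varphi$ and its gradient to within $\varepsilon$ on $|w|\le r$. Apply Lemma 11 to it with tolerance $C_\sigma\varepsilon$, enlarge the intervals by $C_\sigma\varepsilon$, and subdivide them. ∎

## Appendix D. Proof of Theorem 5

Let $r$ be as in Appendix C.3. If the current gradient norm exceeds $r/2$, take a natural gradient step of Fisher length $r/(2L)$. It gains at least $r^2/(8L)$, so there are at most $C_\sigma$ such steps.

Otherwise perform the following *stage*. Evaluate the Hessian and form $W$. Iterating (20) computes $y(w)$ and $\varphi(w)$ to accuracy $c_\sigma\varepsilon^2$ with $C_\sigma\ell$ evaluations.

Put $r'=r/(2\sqrt k)$. The function $\varphi$ is holomorphic on the polydisc of radius $4r'$, so tensor Chebyshev interpolation on the cube of half-width $r'$ converges geometrically, together with its gradient (Trefethen, 2013, applied in each coordinate). Errors in the data are amplified by at most a power of the degree. Thus $C_\sigma\ell^{k+1}$ evaluations give a polynomial $P$ with
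$$|P-\varphi|+|\nabla P-\nabla\varphi|\le r'\varepsilon/100\qquad\text{on }|w|\le r'.$$

Let $w_1$ minimise $P$ on this ball, and put
$$\eta=\max\big(\varepsilon/4,\ 2(P(0)-P(w_1))/r'\big).$$
Let $w_2$ minimise $P(w)+\eta|w|$ on the same ball. Then $|w_2|\le r'/2$, $|\nabla P(w_2)|\le\eta$ and $P(w_1)\le P(w_2)\le P(0)$.

If $\eta=\varepsilon/4$, return the computed point $w_2+y(w_2)$, which is $\varepsilon$-stationary. Otherwise move to the computed point $w_1+y(w_1)$. Since $\mathcal F$ is convex on the ball of radius $2r$ in $W^\perp$, we have $\varphi(0)\le\mathcal F(0)$. The new free energy is at most $\varphi(0)-r'\eta/4$.

Mark each non-final stage by the value $\varphi(w_2)$, which is within $r'\eta$ of $\varphi(0)$. It exceeds the current free energy by at most $r'\varepsilon/50$, while the first stage gains at least $r'\varepsilon/16$. So after the first stage, $w_2+y(w_2)$ lies in the initial sublevel set, and it belongs to $\mathcal C_{2\eta}$.

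Consider the stages whose $\eta$ lies in $(\bar\eta,2\bar\eta]$, where $\bar\eta\le1/4$. Their values $\varphi(0)$ are separated by $r'\bar\eta/4$. Except for the first stage, these values lie within $2r'\bar\eta$ of $\mathcal F(\mathcal C_{4\bar\eta})$. Theorem 4 therefore allows at most $C_\sigma\ell^k$ such stages. There are $O(\ell)$ dyadic classes, and at most $C_\sigma$ stages have $\eta>1/4$. The total is $C_\sigma\ell^{k+1}$ stages and $C_\sigma\ell^{2k+2}$ evaluations. ∎
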